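# An asymptotically exact test for the mean matrix in the GMANOVA model with observation-specific covariances and leverages up to one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test a bilateral linear hypothesis in the generalized multivariate analysis of variance (GMANOVA) model, using the statistic of Yamada, Himeno, Tillander and Pavlenko. Their test requires large groups with a common covariance matrix in each, a fixed number of contrasts, no dominant eigenvalue, and a dimension at most proportional to the sample size. We construct a critical value that needs none of these conditions. Every observation may have its own distribution, the dimension is unrestricted, and the numbers of regressors and contrasts may be proportional to the sample size. Under a fourth-moment bound and two non-degeneracy conditions, the test has asymptotically exact size whenever the leverages stay below one half. Against every sequence of alternatives, it has the asymptotic power of the corresponding test with known covariance matrices. The constant one half cannot be increased.

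## 1. Introduction

We consider the model
$$X=A\Theta B'+\mathcal E .$$
Here $X$ is the $N\times p$ observation matrix, $A:N\times k$ and $B:p\times q$ are known and of full column rank, and $\Theta$ is unknown. The rows $\varepsilon_1',\dots,\varepsilon_N'$ of $\mathcal E$ are independent, with mean zero and unknown covariance matrices $\Sigma_1,\dots,\Sigma_N$. No two of these matrices are assumed equal. The problem is to test
$$H_0:L\Theta R'=0\quad\text{vs.}\quad H_1:L\Theta R'\ne0,$$
where $L:\ell\times k$ and $R:r\times q$ are known and of full row rank.

Yamada et al. [19] proposed a bias-corrected Frobenius-norm statistic $T$ for this problem, extending the two-sample statistic of Chen and Qin [6]. Their main theorem states that $T$ is asymptotically normal. It assumes that $\ell$ is fixed, that the sample consists of homoscedastic groups of comparable and diverging sizes, and that a trace condition excludes dominant eigenvalues. Their variance estimator also needs $p$ to be at most proportional to the group sizes, a restriction whose removal they left open.

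Later work relaxes some of these conditions. For two samples, Wang and Xu [18] obtained a valid randomization test with arbitrary spectra and non-identically distributed observations; see also Wang [17]. The closest result for general designs is that of Lou et al. [12]. They allow many regressors, leverages below $1/2$ and non-normal limits. However, their errors are identically distributed, and the squared leverages of the hypothesis must sum to $o(\ell)$, which excludes $\ell\asymp N$.

Observation-specific variances with many regressors have been studied mainly for $p=1$. Cattaneo et al. [5] treat a fixed number of contrasts with leverages below $1/2$. Anatolyev and Sølvsten [1] allow many contrasts and larger leverages, but their test is not invariant to the nuisance coefficients. Sunada et al. [14] discuss this difficulty and give a test for a nuisance parameter of fixed dimension. Kolesár et al. [10] extend [1] to clustered errors, with a normal limit and growth restrictions on the cluster size.

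This paper treats unrestricted dimension, arbitrary spectra, observation-specific covariances, many regressors and many contrasts simultaneously, with no restriction on the nuisance means. To our knowledge, no earlier test is known to be valid in this setting. The main obstacle is the null variance of $T$. In designs with small cells, the least-squares residuals can miss the very pairs of observations that determine it. We recover it by restricting $T^2$ to a suitable small subspace of $\mathbb R^N\otimes\mathbb R^N$ and then correcting the remaining bias.

Section 2 recalls the statistic. Section 3 gives its distribution, the new test, its power, and the sharpness of the leverage bound. The theorems are proved in Appendices A and B.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_t$ for the $\ell_t$ norm of a vector. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The symbols $\odot$, $|\cdot|$ and $\le$ act entrywise, and $\preceq$ is the positive semidefinite order. The diagonal of $S$ is $\mathrm{dg}(S)$, the diagonal matrix with diagonal $x$ is $\mathrm{Dg}(x)$, and $e_i$ is the $i$th unit vector. For symmetric $S$, $\lambda_1(S)\ge\lambda_2(S)\ge\cdots$ are its positive eigenvalues followed by zeros.

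## 2. The test statistic and its variance

Let $\Pi_A=A(A'A)^{-1}A'$ and
$$\Pi_H=A(A'A)^{-1}L'\{L(A'A)^{-1}L'\}^{-1}L(A'A)^{-1}A',\qquad \mathcal P=\{R(B'B)^{-1}R'\}^{-1/2}R(B'B)^{-1}B'.$$
The residual projections of the full and null models are $M_1=I-\Pi_A$ and $M_0=M_1+\Pi_H$. Put
$$Y=X\mathcal P',\qquad \Xi=\mathcal E\mathcal P',\qquad \mu=\Pi_HE[Y],\qquad \Psi_i=\mathcal P\Sigma_i\mathcal P',$$
and let $\xi_i'$ and $\mu_i'$ be the rows of $\Xi$ and $\mu$. Since $E[Y]=A\Theta R'\{R(B'B)^{-1}R'\}^{-1/2}$, the hypothesis $H_0$ holds if and only if $\mathcal Q=\|\mu\|_F^2$ is zero. Moreover, $M_1Y=M_1\Xi$ and $M_0Y=\mu+M_0\Xi$.

Let $h=\mathrm{dg}(\Pi_H)$, and suppose that the system
$$(M_1\odot M_1)\boldsymbol d=h\tag{1}$$
has a solution. The statistic of [19] is
$$T=\mathrm{tr}(Y'\Omega Y),\qquad \Omega=(\omega_{ij})=\Pi_H-M_1\mathrm{Dg}(\boldsymbol d)M_1 .$$
The matrix $\Omega$ has zero diagonal, and it satisfies $\Omega=M_0\Omega M_0$ and $\Omega\mu=\mu$. Hence
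$$T=\mathcal Q+2\sum_i\mu_i'\xi_i+\sum_{i\ne j}\omega_{ij}\xi_i'\xi_j .\tag{2}$$
Define $V=(v_{ij})$ by $v_{ij}=\mathrm{tr}(\Psi_i\Psi_j)$, and let $\bar v=\max_iv_{ii}$. Then
$$\sigma^2=\mathrm{Var}(T)=\sigma_0^2+4\sum_i\mu_i'\Psi_i\mu_i,\qquad \sigma_0^2=2\langle\Omega\odot\Omega,V\rangle .$$

## 3. Asymptotic distribution

Limits are taken along arbitrary sequences of models. Only the constants $\delta>0$ and $\kappa$ in the following assumptions are held fixed, and $C$ denotes constants depending on them alone.

- **A1:** $\max_i(\Pi_A)_{ii}\le1/2-\delta$.
- **A2:** $\tau:=\|h\|_2/\ell\to0$.
- **A3:** $\sigma_0^2\ge\delta\ell\bar v>0$.
- **D:** $E(u'\varepsilon_i)^4\le\kappa(u'\Sigma_iu)^2$ for all $u\in\mathbb R^p$ and all $i$.

**Remark 1.** A1 makes (1) solvable, by Lemma 1 below. Since $\tau^2\le\|h\|_\infty/\ell$, A2 holds whenever $\ell\to\infty$ or $\|h\|_\infty\to0$.

A3 limits the imbalance between observations but not the shape of their spectra. Because $\|\Omega\|_F^2\ge\ell$, it holds if $c_1\Sigma\preceq\Sigma_i\preceq c_2\Sigma$ for fixed $c_1,c_2>0$ and an arbitrary positive definite $\Sigma$. Condition D follows from the moment conditions of [19] by expanding the fourth power.

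Let $T^\circ$ be the statistic computed with Gaussian errors having the same covariance matrices. Let $\Upsilon$ be the block matrix $(\omega_{ij}\Psi_i^{1/2}\Psi_j^{1/2})$, and put
$$\iota_i=\mu_i'\Psi_i\mu_i+\sum_j\omega_{ij}^2v_{ij},\qquad \iota=\max_i\iota_i/\sigma^2 .$$

**Theorem 1.** *Suppose that (1) has a solution, D holds and $\sigma>0$. Then*
$$\sup_x|P(T\le x)-P(T^\circ\le x)|\le C\iota^{1/14}.$$
*If $\iota\to0$, then $(T-\mathcal Q)/\sigma$ converges in distribution to $N(0,1)$ if and only if $\|\Upsilon\|/\sigma\to0$.*

**Remark 2.** Theorem 1 is a preparatory result, obtained by the standard replacement argument [12, 13, 18]. It contains the main theorem of [19] in the case for which the proof there is written out, namely $\omega_{ij}\ne0$ for all $i\ne j$. Their comparability conditions on weights and group sizes give $\sigma_0^2\asymp\|\Omega\|_F^2\bar v$ and $\sum_j\omega_{ij}^2v_{ij}=O(\sigma_0^2/N)$. Their condition on the mean then gives $\iota\to0$, and their trace condition gives $\|\Upsilon\|\le\|\Omega\|_F\max_i\|\Psi_i\|=o(\sigma)$. Our main results are Theorems 2–5.

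### 3.1. Estimated null distribution and testing criterion

For $M\in\{M_0,M_1\}$, put $J=M\odot M$ and $G=J^{-1}$. For symmetric $S$, define
$$\mathcal U(S)=MSM-M\,\mathrm{Dg}\{G\,\mathrm{dg}(MSM)\}\,M .$$
A subscript $0$ or $1$ on $J$, $G$ or $\mathcal U$ indicates the choice of $M$.

**Lemma 1.** *Under A1, $J$ is invertible. The row sums of $J$ are at most $1$, and those of $|G|$ are at most $1/\delta$. The map $\mathcal U$ is the orthogonal projection onto $\{S=S':S=MSM,\ \mathrm{dg}(S)=0\}$. In particular, it annihilates diagonal matrices.*

*Proof.* Row $i$ of $J$ sums to $M_{ii}$, and $J_{ii}-\sum_{j\ne i}J_{ij}=M_{ii}(2M_{ii}-1)\ge\delta$. Thus $\|Jx\|_\infty\ge\delta\|x\|_\infty$. Let $m_i=Me_i$. The matrices $m_im_i'$ have Gram matrix $J$, and $\langle S,m_im_i'\rangle=(MSM)_{ii}$. So $\mathcal U(S)$ is $MSM$ minus its projection on their span. ∎

The use of $G$ goes back to Hartley et al. [7], and the leverage condition to Horn and Horn [8]. When $M$ is the ordinary centering matrix, $\mathcal U$ is the U-centering of Székely and Rizzo [15].

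We work with $\hat\Gamma_j=\mathcal U_j(YY')$ for $j=0,1$. These matrices are free of the nuisance means. They are also free of the squared lengths $\|\xi_i\|^2$, which is why the dimension will play no role.

**The variance.** Put $s=\{1+\log(1/\tau)\}^{1/2}$ and $\eta=\exp(-2s)$. Define
$$f(x)=\min\{1,\ s^{-1}\log(x/\eta)\}\quad(x\ge\eta),\qquad f(x)=0\quad(x<\eta).$$
With $w=\mathrm{dg}(\Omega^2)$, let
$$\nu=\sum_{t\ge0}2^{-t}J_0^t\{\Omega\odot\Omega+\mathrm{Dg}(w)\}J_0^t,\qquad \mathcal S=\{(a,c):\nu_{ac}\ge\eta\}.$$
Let $D_\nu$ be the diagonal $N^2\times N^2$ matrix with entry $\nu_{ac}$ at $(a,c)\in\mathcal S$ and zero elsewhere. Set
$$H=(M_0\otimes M_0)D_\nu(M_0\otimes M_0),\qquad K^0=D_\nu f_2(H)D_\nu,$$
where $f_2(x)=f(x)/x^2$, with $f_2(0)=0$, acts on eigenvalues. Obtain $K$ from $K^0$ by replacing entries of absolute value below $\eta^3$ with zero.

For an $N\times N$ matrix $Z$, define
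$$W(Z)=\mathrm{tr}\{K(Z\otimes Z)\}=\sum_{a,b,c,d}K_{(a,c),(b,d)}Z_{ab}Z_{cd}.$$
Let $\mathcal A$ be the set of positions of $Z$ that occur with a nonzero coefficient in this sum. Put
$$\phi_{ij}=\tfrac14W\{\Omega\,\mathcal U_0(e_ie_j'+e_je_i')\},\qquad \Phi=(\phi_{ij}),\qquad \Phi^\sharp=G_1(\Omega\odot\Omega-\Phi)G_1 .$$
All these objects depend only on the design.

Finally, obtain $Z^*$ from $\Omega\hat\Gamma_0$ by setting to zero the $\lceil\ell^{1/2}\rceil$ entries in $\mathcal A$ of largest absolute value, or all of them if there are fewer. The estimator is
$$\hat\sigma_0^2=W(Z^*)+2\langle\Phi^\sharp,\hat\Gamma_1\odot\hat\Gamma_1\rangle .\tag{3}$$

**Remark 3.** The choice $K=I$ would give $W(\Omega\hat\Gamma_0)=T^2$, which is unbiased for $\sigma_0^2$ under $H_0$ but is not consistent. Our sparse $K$ retains the contribution of the pairs with large weights, and the second term of (3) supplies the rest. Trimming prevents a concentrated alternative from inflating the estimate.

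If $\ell$ is bounded and A2 holds, or if $\|h\|_\infty=O(N^{-c})$ for some $c>0$, then eventually $K=0$ by (9) below. In that case (3) reduces to
$$2\langle G_1(\Omega\odot\Omega)G_1,\hat\Gamma_1\odot\hat\Gamma_1\rangle.$$
This simpler formula fails in general. When one tests that the means of many groups of size three all vanish, it is identically zero.

**The eigenvalues.** Write $\Pi_H=UU'$, where $U:N\times\ell$ has rows $u_i'$. The large eigenvalues of $\Upsilon$ are essentially those of $\Delta=\sum_iu_iu_i'\otimes\Psi_i$. Put
$$\rho=|G_1|h,\qquad O_a=\rho_a^{-1}\sum_i(G_1)_{ai}u_iu_i',$$
with $O_a=0$ if $\rho_a=0$. For a matrix $S$ with $N$ rows, let
$$\mathcal D(S)=\sum_aO_a\otimes S'e_ae_a'S .$$
Replace the negative eigenvalues of $\tilde\Gamma=\mathrm{Dg}(\rho)^{1/2}\hat\Gamma_1\mathrm{Dg}(\rho)^{1/2}$ by zero, and let $\hat Y$ be the positive semidefinite square root of the result. We set $\hat\lambda_j=\lambda_j\{\mathcal D(\hat Y)\}$. Estimating a spectrum from a Gram matrix with its diagonal removed follows Koltchinskii and Giné [11].

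**Theorem 2.** *Assume A1 and D. For all dimensions and all $\Theta$,*
$$E|\hat\sigma_0^2-\sigma_0^2|\le C(\ell\bar v+\mathcal Q^2)/s,\tag{4}$$
$$E\max_j|\hat\lambda_j-\lambda_j(\Delta)|\le C\bar v^{1/2}\ell\,\tau^{1/4}.\tag{5}$$
*If $K=0$, the right side of (4) can be replaced by $C\ell\bar v(\tau+\ell\tau^2)$.*

For fixed $\ell$ and $\|h\|_\infty=O(1/N)$, the relative error of $\hat\sigma_0^2$ under A3 is therefore $O_P(N^{-1/2})$, whatever the value of $p$.

Let $j_0=\lfloor s\rfloor$ if $\ell\le s$, and $j_0=0$ otherwise. Let $\hat F$ be the distribution function, given the data, of
$$\sum_{j=1}^{j_0}\hat\lambda_j(z_j^2-1)+\Big(\hat\sigma_0^2-2\sum_{j=1}^{j_0}\hat\lambda_j^2\Big)_+^{1/2}z_0,$$
where the $z_j$ are independent standard normal variables. For $p=1$, estimated chi-square weights and a separate variance estimate are also combined in [1].

Fix $\alpha\in(0,1)$, and let $\hat x_\alpha$ be the $(1-\alpha)$-quantile of $\hat F$. The criterion is
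$$T>\hat x_\alpha\quad\Longrightarrow\quad\text{reject }H_0 .\tag{6}$$
It depends on the data only through $M_0Y$, so it is exactly invariant to the nuisance means.

**Theorem 3.** *Assume A1–A3 and D. Under $H_0$,*
$$\sup_x|\hat F(x)-P(T\le x)|\overset{P}{\to}0\qquad\text{and}\qquad P(T>\hat x_\alpha)\to\alpha .$$

### 3.2. Asymptotic power and sharpness of the leverage bound

Let $x_\alpha$ be the $(1-\alpha)$-quantile of $T^\circ$ under $H_0$. It is the critical value available to someone who knows $\Sigma_1,\dots,\Sigma_N$.

**Theorem 4.** *Assume A1–A3 and D. For every sequence of mean matrices $\Theta$,*
$$P(T>\hat x_\alpha)-P(T^\circ>x_\alpha)\to0 .$$
*Both probabilities tend to $1$ if $\mathcal Q/\sigma_0\to\infty$.*

In particular, if $\ell=1$, $r=p$ and $I\preceq\Sigma_i\preceq2I$, the test is consistent when $\mathcal Q/\sqrt p\to\infty$. This becomes impossible for any test once leverages slightly above $1/2$ are allowed.

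Consider the two-way layout
$$x_{tj}=\theta_t+\beta_j+\varepsilon_{tj}\in\mathbb R^p,\qquad t=1,2,\quad j=1,\dots,n,\quad \sum_j\beta_j=0,$$
with $H_0:\theta_1=0$. All leverages equal $1/2+1/(2n)$. Here $\ell=1$, $\tau=n^{-1/2}$ and $\mathcal Q=n\|\theta_1\|^2$.

**Theorem 5.** *In this layout, let the errors be Gaussian, and let the covariance matrices of the two treatments be either $(2I,I)$ or $(I,2I)$. For all $n\ge2$ and $p\ge1$, every test of level $\alpha$ over this model has infimum power at most $\alpha/P(\chi_p^2\ge p/2)$ over the alternatives with $\mathcal Q\ge p/2$.*

The bound tends to $\alpha$ as $p\to\infty$. Thus $1/2$ in A1 cannot be replaced by a larger constant, even if a different statistic is used.

## 4. Concluding remarks

The test (6) is asymptotically exact with no relation between $p$ and $N$. It also dispenses with the group structure, the trace condition, the fixed number of contrasts and the condition on the alternative used in [19].

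There are three limitations. The test uses A1, which is stronger than solvability of (1). It also uses A3, which special designs such as the two-sample problem can avoid [18]. Finally, when $K\ne0$, the rate in (4) is only logarithmic and the computation is much heavier. The tuning constants were chosen to simplify the proofs, and we have not studied finite-sample performance.

## Appendix A. Derivation of the asymptotic results

We repeatedly use $V\succeq0$, $0\le v_{ij}\le\bar v$ and $\|\Psi_i\|\le\bar v^{1/2}$.

By independence and D, a linear function $\zeta$ of $\Xi$ satisfies $E\zeta^4\le(\kappa+3)(E\zeta^2)^2$. Minkowski's inequality then gives
$$E\varphi^2\le C(E\varphi)^2\quad\text{if $\varphi$ is a sum of squares of affine functions of }\Xi.\tag{7}$$
The same holds if some rows are replaced by Gaussian ones. In particular, for $i\ne j$,
$$E(\xi_i'\xi_j)^4\le\kappa E(\xi_j'\Psi_i\xi_j)^2\le C\bar v^2.$$

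Carbery and Wright [4] showed that a nonzero polynomial $\varphi$ of degree at most two in a standard Gaussian vector satisfies $P\{|\varphi|\le t(E\varphi^2)^{1/2}\}\le Ct^{1/2}$. Hence
$$\sup_xP(|T^\circ-x|\le t\sigma)\le Ct^{1/2}.\tag{8}$$

### A.1. Proof of Theorem 1

Replace the rows $\xi_i$ in (2) by their Gaussian versions, one at a time. At step $i$, the row being replaced enters only through $2\xi_i'y_i$, where $y_i=\mu_i+\sum_j\omega_{ij}\xi_j$ is built from the other current rows. For either version of row $i$, (7) gives
$$E(\xi_i'y_i)^4\le CE(y_i'\Psi_iy_i)^2\le C\iota_i^2.$$
In the Taylor expansion of a smooth function $\psi$, the terms up to order two have equal expectations for the two versions. Since $\sum_i\iota_i\le\sigma^2$,
$$|E\psi(T/\sigma)-E\psi(T^\circ/\sigma)|\le C\|\psi'''\|_\infty\sum_i\iota_i^{3/2}/\sigma^3\le C\|\psi'''\|_\infty\iota^{1/2}.$$
Smooth the indicator of a half-line over an interval of length $t$. By (8), the Kolmogorov distance is at most $C(t^{-3}\iota^{1/2}+t^{1/2})$. Take $t=\iota^{1/7}$.

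Next, write $T^\circ-\mathcal Q=\sum_j\{a_j(z_j^2-1)+b_jz_j\}$, where the $a_j$ are the eigenvalues of $\Upsilon$. Its cumulant of order $t\ge2$ is
$$2^{t-1}(t-1)!\sum_j(a_j^t+t\,a_j^{t-2}b_j^2/4)=O(\|\Upsilon\|^{t-2}\sigma^2).$$
So $\|\Upsilon\|/\sigma\to0$ implies asymptotic normality. Conversely, all standardized moments are bounded, because $\|\Upsilon\|\le\sigma$. Asymptotic normality therefore forces the standardized fourth cumulant to tend to zero, and that cumulant is at least $48\|\Upsilon\|^4/\sigma^4$. ∎

### A.2. Proof of Theorems 3 and 4

We use Theorem 2, which is proved in Appendix B. Rescale so that $\sigma_0=1$. Then $\ell\bar v\le C$ by A3. Also $\|h\|_\infty\le\|h\|_\infty^{1/2}\le(\ell\tau)^{1/2}$.

**The coefficients of $\hat F$.** The block matrix $((\Pi_H)_{ij}\Psi_i^{1/2}\Psi_j^{1/2})$ is positive semidefinite. It has the same nonzero eigenvalues as $\Delta$, and its norm is at most $\bar v^{1/2}\le C\ell^{-1/2}$. It differs from $\Upsilon$ in norm by at most $\bar v^{1/2}\|\boldsymbol d\|_\infty\le C\tau^{1/2}$. In particular, the negative eigenvalues of $\Upsilon$ tend to zero uniformly.

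Let $\tilde\lambda_j=\hat\lambda_j$ for $j\le j_0$, and $\tilde\lambda_j=0$ otherwise.

- If $\ell>s$, then $\lambda_1(\Upsilon)\le C(s^{-1/2}+\tau^{1/2})$.
- If $\ell\le s$, then (5) and Weyl's inequality give $\sum_{j\le j_0}\{\hat\lambda_j-\lambda_j(\Upsilon)\}^2=O_P(s^2\tau^{1/2})$. Moreover, $\lambda_j(\Upsilon)\le j^{-1/2}$ because $2\|\Upsilon\|_F^2=1$.

In both cases,
$$\max_j|\tilde\lambda_j-\lambda_j(\Upsilon)|\overset P\to0,\qquad 2\sum_j\tilde\lambda_j^2\le1+o_P(1).$$
The variance of $\hat F$ is $\max\{\hat\sigma_0^2,2\sum_j\tilde\lambda_j^2\}$. By (4), it equals $1+o_P(1+\mathcal Q^2)$.

It suffices to argue along subsequences. We may therefore assume that $\lambda_j(\Upsilon)\to\lambda_j^*$ for every $j$, and that $\mathcal Q$ either is bounded or tends to infinity.

**Bounded $\mathcal Q$.** Let $F^*$ be the law of
$$\sum_j\lambda_j^*(z_j^2-1)+\Big(1-2\sum_j\lambda_j^{*2}\Big)^{1/2}z_0.$$
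This law is determined by its moments. It is continuous and its support is an interval, because it has a normal or chi-square convolution factor.

The cumulants of the null law of $T^\circ$ converge to those of $F^*$. For orders at least three, this follows by dominated convergence from $\lambda_j(\Upsilon)\le j^{-1/2}$, the negative eigenvalues contributing $o(1)$. In the same way, the cumulants of $\hat F$ converge in probability to those of $F^*$. Both distribution functions therefore converge uniformly to $F^*$, the latter in probability, and $\hat x_\alpha-x_\alpha\overset P\to0$.

Finally, $\|\mu_i\|^2\le h_i\mathcal Q$, and $w_i\le C\ell\tau$ by (9) below. Hence $\iota\le C(\tau^{1/2}\mathcal Q+\tau)\to0$. Theorem 1 and (8) now give Theorem 4 in this case, and give Theorem 3 when $\mathcal Q=0$.

**Diverging $\mathcal Q$.** Here $\sigma^2\le1+C\mathcal Q$, so $T/\mathcal Q$ and $T^\circ/\mathcal Q$ tend to $1$ in probability. Chebyshev's inequality gives $x_\alpha=O(1)$ and $\hat x_\alpha=o_P(\mathcal Q)$. Both rejection probabilities tend to $1$. ∎

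### A.3. Proof of Theorem 5

We compare two priors.

- Under the null prior, the covariances are $(2I,I)$, $\theta_1=0$ and $\sqrt n\,\theta_2\sim N(0,I)$.
- Under the alternative prior, the covariances are $(I,2I)$, $\sqrt n\,\theta_1\sim N(0,I)$ and $\theta_2=0$.

Under both, the block effects independently have i.i.d. $N(0,t)$ coordinates in an orthonormal basis of contrasts.

The two treatment averages, multiplied by $\sqrt n$, are independent $N(0,2I)$ vectors under both priors. They are independent of the contrasts of the data. Those contrasts form $(n-1)p$ independent centered Gaussian pairs $(y,z)$, with covariance $t\mathbf 1\mathbf 1'+\mathrm{Dg}(2,1)$ under the null prior and $t\mathbf 1\mathbf 1'+\mathrm{Dg}(1,2)$ under the alternative prior.

In both cases, the covariance of $(y-z,\ (y+z)/(2\sqrt t))$ tends to $\mathrm{Dg}(3,1)$ as $t\to\infty$. So the total variation distance between the two mixtures tends to zero. The average power of a level-$\alpha$ test is therefore at most $\alpha+o(1)$. Since $\mathcal Q\sim\chi_p^2$ under the alternative prior, the claim follows. ∎

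## Appendix B. Rate consistency

We prove Theorem 2. The symbol $\Lambda$ denotes a quantity of the form $C\exp(Cs)$, which may change from line to line. Since $\tau=\exp(1-s^2)$, we have $\Lambda\tau^{1/8}\le C/s$.

Write $\Gamma=\Xi\Xi'=(\gamma_{ab})$. The variables $\gamma_{ab}$, $a<b$, are centered and uncorrelated, with variances $v_{ab}$.

By Lemma 1 and symmetry, $J$ and $|G|$ have norms at most $1$ and $C$ on each of $\ell_1,\ell_2,\ell_\infty$. Put $\bar h=h+J_1|\boldsymbol d|$ and $\bar\nu=\nu\mathbf 1$. We have
$$\Omega^2\preceq\Pi_H+M_1\mathrm{Dg}(\boldsymbol d)^2M_1,\qquad \bar\nu\le2\sum_t2^{-t}J_0^tw.$$
These facts and the Cauchy–Schwarz inequality give
$$\|\Omega\|\le C,\qquad\omega_{ij}^2\le\bar h_i\bar h_j,\qquad \|\bar h\|_t+\|w\|_t+\|\bar\nu\|_t\le C\|h\|_t\quad(t=1,2,\infty).\tag{9}$$

For either choice of $M$, let $m_i=Me_i$ and $g^{ij}=G(m_i\odot m_j)$. Then
$$\mathcal U(e_ie_j'+e_je_i')=M\{e_ie_j'+e_je_i'-2\,\mathrm{Dg}(g^{ij})\}M,\tag{10}$$
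$$\|g^{ij}\|^2\le C(J^2)_{ij},\qquad |g^{ij}|\le\tfrac12|G|J(e_i+e_j).\tag{11}$$

### B.1. Proof of (4)

We need three lemmas. The first controls fluctuations and the other two control the bias.

**Lemma 2.** *Let $\alpha_t\ge0$, and let $y_t,z_t\in\mathbb R^N$ have norms at most $C$. Put*
$$\mathcal R=\sum_t\alpha_t(y_ty_t'+z_tz_t'),\qquad S_t=\tfrac12\,\mathcal U(y_tz_t'+z_ty_t').$$

*(i) We have $\|\sum_t\alpha_tS_t^2\|\le C\|\mathcal R\|$ and $\|\sum_t\alpha_tS_t^2\|_F\le C\|\mathcal R\|_F$.*

*(ii) Let $\psi$ be a quadratic form with $|\psi(S)|\le\psi_+(S):=\sum_t\alpha_t(y_t'Sz_t)^2$ on the range of $\mathcal U$. Then $\mathrm{Var}\,\psi\{\mathcal U(\Gamma)\}\le C\bar v^2\|\mathcal R\|_F^2$.*

*Proof.* We may replace $y_t,z_t$ by $My_t,Mz_t$. Let $S_t^0=(y_tz_t'+z_ty_t')/2$ and $g_t=G(y_t\odot z_t)$. Then $S_t=S_t^0-M\mathrm{Dg}(g_t)M$, so
$$S_t^2\preceq C(y_ty_t'+z_tz_t')+2M\mathrm{Dg}(g_t\odot g_t)M.$$
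By Cauchy–Schwarz, $g_t\odot g_t\le C|G|(y_t\odot y_t)$. Therefore
$$\sum_t\alpha_tS_t^2\preceq C\mathcal R+CM\,\mathrm{Dg}\{|G|\,\mathrm{dg}(\mathcal R)\}M,$$
which proves (i).

For (ii), write $\psi=(\psi+\psi_+)-\psi_+$. This reduces the problem to forms with $0\le\psi\le2\psi_+$. Write
$$\psi\{\mathcal U(S)\}=\sum_{a,b,c,d}\pi_{ab,cd}S_{ab}S_{cd},$$
with $\pi$ symmetric within and between the two pairs. The matrix $\pi$ is positive semidefinite, and its entries vanish when $a=b$ or $c=d$. Let $\pi^{(a)}=(\pi_{ab,ad})_{b,d}\succeq0$.

For the form $\psi_+$, we have $\sum_a\pi^{(a)}=\sum_t\alpha_tS_t^2$. Since $\mathcal U$ is an orthogonal projection, we also have
$$\|\pi\|_F^2\le\sum_{t,u}\alpha_t\alpha_u\langle S_t^0,S_u^0\rangle^2\le C\|\mathcal R\|_F^2.$$
The Frobenius norm is monotone on positive semidefinite matrices. Hence, for $\psi$ as well,
$$\|\pi\|_F+\Big\|\sum_a\pi^{(a)}\Big\|_F\le C\|\mathcal R\|_F.\tag{12}$$

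Now split $\sum\pi_{ab,cd}\gamma_{ab}\gamma_{cd}$ according to the number of distinct indices.

*Four indices.* Terms with different index sets are orthogonal. The variance is at most $C\bar v^2\|\pi\|_F^2$.

*Three indices.* Write $\gamma_{ab}\gamma_{ad}=\xi_b'(\xi_a\xi_a'-\Psi_a)\xi_d+\xi_b'\Psi_a\xi_d$. The first parts are orthogonal for different index sets and have second moments at most $C\bar v^2$. They contribute at most $C\bar v^2\|\pi\|_F^2$. The second parts contribute at most
$$C\bar v\sum_{b,d}\Big\|\sum_a\pi_{ab,ad}\Psi_a\Big\|_F^2=C\bar v\sum_{a,c}v_{ac}\langle\pi^{(a)},\pi^{(c)}\rangle\le C\bar v^2\Big\|\sum_a\pi^{(a)}\Big\|_F^2,$$
because the inner products are nonnegative.

*Two indices.* The variables $\gamma_{ab}^2$ and $\gamma_{cd}^2$ are independent for disjoint pairs. The variance is therefore at most
$$C\bar v^2\sum_b\Big(\sum_a\pi_{ab,ab}\Big)^2\le C\bar v^2\Big\|\sum_a\pi^{(a)}\Big\|_F^2.$$

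Apply (12) to each contribution. ∎

**Lemma 3.** *We have $E[\mathcal U(\Gamma)\odot\mathcal U(\Gamma)]=JVJ+V^\flat$, where $V^\flat$ is symmetric and the row sums of $|V^\flat|$ are at most $C\bar v$.*

*Proof.* The $(i,j)$ entry of $\mathcal U(\Gamma)$ is $\langle S,\Gamma\rangle$, where $S$ is one half of (10). Since $S$ has zero diagonal, this entry has second moment $2\langle S\odot S,V\rangle$.

Define $\beta_{ij}\ge0$ by $\beta_{ij}^2=(m_i\odot m_j)'V(m_i\odot m_j)$. Expanding the square gives
$$V^\flat_{ij}=\beta_{ij}^2-4\sum_ag_a^{ij}(m_i\odot m_a)'V(m_j\odot m_a)+2\sum_{a,b}v_{ab}\{M\mathrm{Dg}(g^{ij})M\}_{ab}^2 .$$
Hence
$$|V^\flat_{ij}|\le\beta_{ij}^2+4\sum_a|g_a^{ij}|\beta_{ia}\beta_{ja}+2\bar v\|g^{ij}\|^2.$$
By the Schur product theorem, $V\odot M\preceq V\odot I$, so $\sum_j\beta_{ij}^2=m_i'(V\odot M)m_i\le\bar v$. By (11), $\sum_j\|g^{ij}\|^2\le C$. Finally,
$$\sum_{j,a}|g_a^{ij}|\beta_{ia}\beta_{ja}\le\Big(\sum_j\|g^{ij}\|^2\Big)^{1/2}\Big(\sum_{a}\beta_{ia}^2\sum_j\beta_{ja}^2\Big)^{1/2}\le C\bar v.$$
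∎

The next lemma is the key step. A cutoff that varies slowly on the logarithmic scale acts almost as a scalar on each vector $m_a\otimes m_c$. This resembles the quasicentral approximate units of operator theory [2].

**Lemma 4.** *(i) The entries of $K$ are bounded in absolute value by $\Lambda$. Each index $i$ occurs among $a,b,c,d$ for at most $\Lambda\bar\nu_i$ nonzero entries $K_{(a,c),(b,d)}$.*

*(ii) There is a vector $\chi\ge0$ with $\|\chi\|_1\le C\ell$ such that $|\omega_{ij}^2-\phi_{ij}|\le(\chi_i+\chi_j)/s$ for all $i,j$.*

*Proof.* Here $M=M_0$. The matrix $K^0$ is symmetric, is supported on $\mathcal S\times\mathcal S$, and has norm at most $C\eta^{-2}$. Each row of $K$ thus has at most $C\eta^{-10}$ nonzero entries. The set $\mathcal S$ is symmetric and contains at most $\bar\nu_i/\eta$ pairs with first coordinate $i$. This proves (i).

For (ii), fix $(a,c)$ and put $x=m_a\otimes m_c$. We first show that
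$$\|f(H)x-f(\nu_{ac})x\|^2\le3/s^2.\tag{13}$$
The definition of $\nu$ gives $J\nu J\le2\nu$. Hence $x'Hx\le(J\nu J)_{ac}\le2\nu_{ac}$.

If $(a,c)\notin\mathcal S$, then $f(\nu_{ac})=0$ and $x'Hx\le2\eta$. Since $f(t)^2\le t/(\eta s^2)$, (13) follows.

If $(a,c)\in\mathcal S$, then $H\succeq\nu_{ac}xx'$. Thus $x$ lies in the range of $H$, and the Moore–Penrose inverse satisfies $x'H^+x\le1/\nu_{ac}$. For $t>0$,
$$\{f(t)-f(\nu_{ac})\}^2\le s^{-2}\log^2(t/\nu_{ac})\le s^{-2}(t/\nu_{ac}+\nu_{ac}/t).$$
Expanding $x$ in eigenvectors of $H$ proves (13).

Next we pass from $f(H)$ to $K$. We have $(M\otimes M)K^0(M\otimes M)=f(H)$. For all vectors $y,z$, the count of pairs in $\mathcal S$ gives
$$\sum_{(b,d)\in\mathcal S}|y_bz_d|\le C\eta^{-1}\|y\|\|z\|.$$
The entries of $K-K^0$ are at most $\eta^3$ in absolute value, so $|x'(K-K^0)(y\otimes z)|\le C\eta\|y\|\|z\|$. Together with (13), this shows that for $y,z$ in the range of $M$,
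$$|(m_a\otimes m_c)'K(y\otimes z)-f(\nu_{ac})y_az_c|\le C\|y\|\|z\|/s.\tag{14}$$

Both $\omega_{ii}$ and $\phi_{ii}$ vanish, so fix $i\ne j$. Let $y^{(a)}$ be column $a$ of $\Omega\{e_ie_j'+e_je_i'-2\mathrm{Dg}(g^{ij})\}$. These columns lie in the range of $M$, and (10) gives
$$4\phi_{ij}=\sum_{a,c}(m_a\otimes m_c)'K(y^{(a)}\otimes y^{(c)}).$$
Because $\Omega$ has zero diagonal, $y^{(a)}_a$ equals $\omega_{ij}$ for $a\in\{i,j\}$ and is zero otherwise. By (14),
$$\big|4\phi_{ij}-\{f(\nu_{ii})+f(\nu_{jj})+2f(\nu_{ij})\}\omega_{ij}^2\big|\le\frac Cs\Big(\sum_a\|y^{(a)}\|\Big)^2 .$$
Now
$$\sum_a\|y^{(a)}\|\le w_i^{1/2}+w_j^{1/2}+2\sum_a|g_a^{ij}|w_a^{1/2}.$$
By (11) and Cauchy–Schwarz, its square is at most $C(\tilde w_i+\tilde w_j)$, where $\tilde w=w+J|G|w$.

If $\omega_{ij}^2\ge\exp(-s)$, the three values of $f$ equal $1$, because $\nu_{ii},\nu_{jj},\nu_{ij}\ge\omega_{ij}^2$. Otherwise (9) gives $\omega_{ij}^2\le\exp(-s/2)(\bar h_i+\bar h_j)$. Thus (ii) holds with $\chi=C(\tilde w+\bar h)$. ∎

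We now prove (4). Let $Z_0=\Omega\,\mathcal U_0(\Gamma)$, and let $\tilde\sigma_0^2$ be (3) with $Z^*$ replaced by $Z_0$. Note that $\hat\Gamma_1=\mathcal U_1(\Gamma)$.

**Bias.** We have $EW(Z_0)=2\langle\Phi,V\rangle$. Lemma 3 with $M=M_1$ gives
$$E\tilde\sigma_0^2-\sigma_0^2=2\langle\Omega\odot\Omega-\Phi,\ G_1V^\flat G_1\rangle.\tag{15}$$
The matrix $|G_1V^\flat G_1|$ is symmetric, with row sums at most $C\bar v$. By Lemma 4(ii), (15) is at most $C\ell\bar v/s$ in absolute value.

**Variance.** For a set $\mathcal B$ of positions, write $\|Z\|_{\mathcal B}^2=\sum_{(a,b)\in\mathcal B}Z_{ab}^2$. By Lemma 4(i), each index $i$ occurs in at most $\Lambda\bar\nu_i$ pairs of $\mathcal A$. In particular, $\#\mathcal A\le\Lambda\ell$. The same lemma gives
$$|W(Z)-W(\tilde Z)|\le\Lambda\|Z-\tilde Z\|_{\mathcal A}(\|Z\|_{\mathcal A}+\|\tilde Z\|_{\mathcal A}).\tag{16}$$
Taking $\tilde Z=0$ yields
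$$|W(\Omega S)|\le\Lambda\sum_{(a,b)\in\mathcal A}\{(\Omega e_a)'Se_b\}^2 .\tag{17}$$
For this family of vectors, the matrix $\mathcal R$ of Lemma 2 satisfies $\mathcal R\preceq\Lambda\{\Omega\mathrm{Dg}(\bar\nu)\Omega+\mathrm{Dg}(\bar\nu)\}$. Hence $\|\mathcal R\|\le\Lambda$ and $\|\mathcal R\|_F\le\Lambda\ell\tau$. By Lemma 2(ii), $W(Z_0)$ has standard deviation at most $\Lambda\bar v\ell\tau$.

In the notation of Lemma 2, (17) also gives $|\phi_{ij}|\le\sum_t\alpha_t(S_t)_{ij}^2$. Part (i) of that lemma yields $\||\Phi|\mathbf 1\|_2\le\Lambda\ell\tau$, and so $\||\Phi^\sharp|\mathbf 1\|_2\le\Lambda\ell\tau$. Apply Lemma 2(ii) to the second term of (3), with $\mathcal R=4\mathrm{Dg}(|\Phi^\sharp|\mathbf 1)$. Its standard deviation is also at most $\Lambda\bar v\ell\tau$. Consequently,
$$E|\tilde\sigma_0^2-\sigma_0^2|\le C\ell\bar v/s.\tag{18}$$

If $K=0$, then $\hat\sigma_0^2=\tilde\sigma_0^2$ and $\Phi=0$. Inserting $\omega_{ij}^2\le(\bar h_i^2+\bar h_j^2)/2$ in (15) bounds the bias by $C\bar v\ell^2\tau^2$. The standard deviation is at most $C\bar v\|w\|_2\le C\bar v\ell\tau$. This proves the last assertion of Theorem 2.

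**Signal and trimming.** Suppose that $K\ne0$. Then $\eta\le\|\bar\nu\|_\infty\le C\ell\tau$, so $\ell^{-1}\le\Lambda\tau$. Write $Z=\Omega\hat\Gamma_0=Z_0+Z_1+Z_2$, where
$$Z_1=\Omega\,\mathcal U_0(\mu\Xi'+\Xi\mu'),\qquad Z_2=\mu\mu'-\Omega\,\mathrm{Dg}\{G_0\,\mathrm{dg}(\mu\mu')\}M_0 .$$
We claim that
$$E\sum_{\mathcal A}(Z_0)_{ab}^4\le\Lambda\ell\bar v^2,\qquad E\|Z_1\|_{\mathcal A}^2\le\Lambda\bar v^{1/2}\mathcal Q,\qquad\sum_{\mathcal A}|(Z_2)_{ab}|\le\Lambda\mathcal Q.\tag{19}$$

- The first bound follows from $E(Z_0)_{ab}^2\le C\bar v$ and Lemma 2(ii) applied to a single square.
- For the second, each entry of $Z_1$ has the form $2\langle S_t\mu,\Xi\rangle$. Its second moment is at most $4\bar v^{1/2}\mathrm{tr}(\mu'S_t^2\mu)$. Sum these using Lemma 2(i).
- For the third, $Z_2$ is a sum of matrices $yz'$ with $\sum\|y\|\|z\|\le C\mathcal Q$. Each satisfies $\sum_{\mathcal A}|y_az_b|\le\Lambda\|y\|\|z\|$.

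Let $\mathcal T\subset\mathcal A$ be the trimmed set. Let $\mathcal B\subset\mathcal A$ have the same size and carry the largest entries of $|Z_2|$. By (19),
$$\|Z_2\|_{\mathcal A\setminus\mathcal B}^2\le\Lambda\ell^{-1/2}\mathcal Q^2.$$
The sets $\mathcal B\setminus\mathcal T$ and $\mathcal T\setminus\mathcal B$ have equal size, so the definition of $\mathcal T$ gives $\|Z\|_{\mathcal B\setminus\mathcal T}\le\|Z\|_{\mathcal T\setminus\mathcal B}$. Splitting $\mathcal A$ into $\mathcal T$, $\mathcal B\setminus\mathcal T$ and the rest, we obtain
$$\|Z^*-Z_0\|_{\mathcal A}\le3\|Z_0\|_{\mathcal T\cup\mathcal B}+2\|Z_1\|_{\mathcal A}+2\|Z_2\|_{\mathcal A\setminus\mathcal B}.$$
By Cauchy–Schwarz, $\|Z_0\|_{\mathcal T\cup\mathcal B}^2\le C\ell^{1/4}\{\sum_{\mathcal A}(Z_0)_{ab}^4\}^{1/2}$. Therefore
$$E\|Z^*-Z_0\|_{\mathcal A}^2\le\Lambda(\ell^{3/4}\bar v+\bar v^{1/2}\mathcal Q+\ell^{-1/2}\mathcal Q^2)\le\Lambda\ell^{-1/4}(\ell\bar v+\mathcal Q^2).$$
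Since $E\|Z_0\|_{\mathcal A}^2\le\Lambda\ell\bar v$, (16) gives
$$E|\hat\sigma_0^2-\tilde\sigma_0^2|\le\Lambda\ell^{-1/8}(\ell\bar v+\mathcal Q^2)\le\Lambda\tau^{1/8}(\ell\bar v+\mathcal Q^2).$$
Together with (18), this proves (4). ∎

### B.2. Proof of (5)

Here $M=M_1$, and we rescale so that $\bar v=1$. Let $S$ be a nonrandom symmetric $N\times N$ matrix, and let $\mathcal H$ be a nonrandom matrix with $r$ columns. The summands of $\Xi'S\Xi$ belonging to different index sets are orthogonal after centering. With (7), this gives
$$E\Big\|\mathcal H\Big(\Xi'S\Xi-\sum_aS_{aa}\Psi_a\Big)\mathcal H'\Big\|_F^2\le C\sum_{a,b}S_{ab}^2t_at_b,\qquad t_a=\mathrm{tr}(\mathcal H\Psi_a\mathcal H').\tag{20}$$

Put
$$\mathcal G=\mathrm{Dg}(\rho)^{1/2}M,\qquad\mathcal F=\mathcal G'\mathcal G,\qquad\bar\Psi=\sum_a\mathcal F_{aa}\Psi_a.$$
Then $\|\mathcal F\|_F\le\|\rho\|_2\le C\ell\tau$ and $\|\bar\Psi\|_F\le\|\rho\|_1\le C\ell$. Also $\mathrm{dg}(\mathcal F)=J\rho\ge JGh=h$.

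Let $P$ be the projection on the eigenspaces of $\bar\Psi$ with eigenvalues above $\ell\tau^{1/2}$, and let $P^\perp=I-P$. Then
$$\{\mathrm{tr}(P\Psi_a)\}^2\le\mathrm{rank}(P)\le C/\tau.$$
Set $Y_0=\mathcal G\Xi P$ and $\Delta_P=(I\otimes P)\Delta(I\otimes P)$.

**Step 1: projection.** Since $u_iu_i'\preceq h_iI$,
$$\|(I\otimes P^\perp)\Delta(I\otimes P^\perp)\|\le\|P^\perp\bar\Psi P^\perp\|\le\ell\tau^{1/2}.$$
The nonzero eigenvalues of $\Delta_P$ are those of $\Delta-\Delta^{1/2}(I\otimes P^\perp)\Delta^{1/2}$. Hence $|\lambda_j(\Delta_P)-\lambda_j(\Delta)|\le\ell\tau^{1/2}$ for all $j$.

**Step 2: the projected residuals.** The identity $\sum_aJ_{ia}\rho_aO_a=u_iu_i'$ shows that $E\mathcal D(Y_0)=\Delta_P$. Apply (20) with $\mathcal H=P$ to each of the $\ell^2$ blocks, and use $\|O_a\|_F\le1$. This gives
$$E\|\mathcal D(Y_0)-\Delta_P\|_F^2\le C\|\rho\|_2^2/\tau\le C\ell^2\tau.$$
Taking $S=\mathcal F$ in (20) gives also $E\|Y_0\|^2\le\|\bar\Psi\|+C\ell\tau^{1/2}\le C\ell$.

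**Step 3: the Gram matrix.** We show that
$$E\|\tilde\Gamma-Y_0Y_0'\|\le C\ell\tau^{1/2}.\tag{21}$$
Let a superscript "off" mean that the diagonal is set to zero. Since $\hat\Gamma_1=\mathcal U(\Gamma^{\rm off})$, the difference in (21) is $S_3-S_1-S_2$, where
$$S_1=\mathcal G\,\mathrm{Dg}\{G\,\mathrm{dg}(M\Gamma^{\rm off}M)\}\mathcal G',\qquad S_2=\mathcal G\,\mathrm{Dg}\{\mathrm{dg}(\Xi P\Xi')\}\mathcal G',\qquad S_3=\mathcal G(\Xi P^\perp\Xi')^{\rm off}\mathcal G'.$$

The $(i,j)$ entry of $S_1$ is $(\rho_i\rho_j)^{1/2}\langle M\mathrm{Dg}(g^{ij})M,\Gamma^{\rm off}\rangle$. By (11), $E\|S_1\|_F^2\le C\rho'J^2\rho\le C\ell^2\tau^2$. By (7),
$$E\|S_2\|_F^2=\sum_{a,b}\mathcal F_{ab}^2E\big[\|P\xi_a\|^2\|P\xi_b\|^2\big]\le C\ell^2\tau.$$

For $S_3$, we use decoupling by random selectors [16, Section 6.1]. Let $I_1$ be a diagonal matrix with entries in $\{0,1\}$, let $I_2=I-I_1$, and put $Y_t=\mathcal GI_t\Xi P^\perp$ for $t=1,2$. Then $S_3$ is four times the average of $Y_1Y_2'$ over all choices of $I_1$.

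Fix $I_1$. The matrices $Y_1$ and $Y_2$ are independent, and $\bar\Psi_t:=EY_t'Y_t\preceq P^\perp\bar\Psi P^\perp$. Hence
$$\|Y_1Y_2'\|^2\le\|Y_2(Y_1'Y_1-\bar\Psi_1)Y_2'\|_F+\|\bar\Psi_1^{1/2}(Y_2'Y_2-\bar\Psi_2)\bar\Psi_1^{1/2}\|_F+\ell^2\tau .$$
Apply (20) to the first term conditionally on $Y_2$. Here $Et_a=\mathrm{tr}(\Psi_a\bar\Psi_2)\le C\ell$, so $Et_a^2\le C\ell^2$ by (7). For the second term, (20) applies with $t_a=\mathrm{tr}(\Psi_a\bar\Psi_1)\le C\ell$. Both terms thus have expectation at most $C\ell\|\mathcal F\|_F\le C\ell^2\tau$. It follows that $E\|S_3\|\le C\ell\tau^{1/2}$, which proves (21).

**Step 4: square roots.** Let $\check Y=(Y_0Y_0')^{1/2}$. The negative part of $\tilde\Gamma$ has norm at most $\|\tilde\Gamma-Y_0Y_0'\|$. For positive semidefinite matrices, $\|S^{1/2}-\tilde S^{1/2}\|^2\le\|S-\tilde S\|$ [3, Theorem X.1.1]. Therefore (21) gives
$$E\|\hat Y-\check Y\|^2\le C\ell\tau^{1/2}.$$

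We have $\mathcal D(S)=(I\otimes S')\mathcal O(I\otimes S)$, where $\mathcal O=\sum_aO_a\otimes e_ae_a'$ has norm at most $1$. So $\mathcal D(\check Y)$ and $\mathcal D(Y_0)$ have the same nonzero eigenvalues, and
$$E\|\mathcal D(\hat Y)-\mathcal D(\check Y)\|\le E\big[\|\hat Y-\check Y\|(\|\hat Y-\check Y\|+2\|Y_0\|)\big]\le C\ell\tau^{1/4}.$$
Combining this with Steps 1 and 2 through Weyl's inequality [9] proves (5). ∎
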